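\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumerate,algorithm,algorithmic}

\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dA}{\,\mathrm{d}A}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Poi}{\operatorname{Poi}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{hyp}{Hypothesis}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[The number of proposals for the Ginibre point process]{The number of proposals needed to simulate the Ginibre point process and planar Coulomb gases by rejection}
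\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Ginibre point process on a disc is usually simulated by selecting its points among independent uniform proposals. The known bound on the number of proposals is of order $N\log N$ for $N$ points. We prove that the smallest possible expected number is $(\frac12+o(1))N\sqrt{\log N}$. For the planar Coulomb gas with quadratic potential, at any fixed inverse temperature $\beta>0$ and with the best proposal law, the constant $\frac12$ becomes $\sqrt{\beta/8}$. We also show that $O(N)$ proposals suffice if they are stratified. All the simulations are exact. The results count proposals, not arithmetic operations.
\end{abstract}

\maketitle

\section{Introduction}

The Ginibre point process \cite{G} is a standard model of repulsive points in the plane. It is determinantal, and it is also the limit of the planar Coulomb gas at inverse temperature $\beta=2$. One effect of the repulsion is that holes are very rare. A disc of radius $r$ is empty with probability about $e^{-r^4/4}$, and electrostatics predicts $e^{-\beta r^4/8}$ at other temperatures \cite{JLM}, whereas for a Poisson process the exponent is only of order $r^2$. Holes of other shapes are studied in \cite{AR}, and the largest gaps between Ginibre eigenvalues in \cite{LO,Mo}.

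Decreusefond, Flint and Vergne \cite{DFV} give three methods of simulation. The two that produce points in a prescribed disc rely on the algorithm of \cite{HKPV}, in which every point is drawn by rejection from uniform proposals, as in \cite{LMR}. The output is thus a subset of an i.i.d.\ sample, and the discussion of envelopes in \cite[Section 4.3]{DFV} leads one to ask how small this sample can be. For a projection kernel of rank $N$, with proposals drawn from the normalized intensity, the algorithm uses $N\sum_{i\le N}1/i\sim N\log N$ proposals on average, see \cite{DCMW,BTA}. Barthelm\'e, Tremblay and Amblard \cite{BTA} deduce that the process is typically contained in an i.i.d.\ sample of size $O(N\log N)$. This is the closest earlier result. It is optimal over all kernels, by the coupon collector's problem, and we know of no smaller published bound for the Ginibre kernel. Other works make the rejection test cheaper \cite{LR} or replace it by numerical inversion \cite{DM}. Domination by a Poisson process is known when the spectrum of the kernel stays away from $1$ \cite{GY}, which excludes the Ginibre kernel, and a discrete analogue is used for simulation in \cite{LGD}.

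Our purpose is to find how far rejection can be improved, over all rules for selecting the points. For the Ginibre process on a disc containing $N$ points on average, we prove that the least expected number of i.i.d.\ proposals is $(\frac12+o(1))N\sqrt{\log N}$, and that uniform proposals achieve it. The determinantal structure is not needed. For the $N$-point gas with quadratic potential, free or confined to the disc of radius $\sqrt N$, and for every fixed $\beta>0$, the answer is
\[
\big(\sqrt{\beta/8}+o(1)\big)\,N\sqrt{\log N},
\]
the proposal law being slightly enriched near the edge. For $\beta=2$, these statements cover the three processes of \cite{DFV}. We also prove that $O(N)$ stratified proposals suffice. Finally, on the whole plane, a Poisson process $\lambda$ times denser than the Ginibre process can contain all of it but a fraction $e^{-(4+o(1))\lambda^2}$, and no stationary coupling does better. We do not claim that our selection rules are fast to compute, and the lower bounds do not concern methods, such as diagonalization, that select nothing.

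The constant comes from holes. If there are $\lambda$ proposals per point, the largest empty disc has $\lambda r^2\approx\log N$. The gas must have a hole there too, which forces $\beta r^4/8\lesssim\log N$. The main work is to show that there is no other obstruction. We first prove that the gas can be extracted from a sample with a point in every cell of a fine grid. We then match each cluster of empty cells with a hole of the gas, Saint-Venant's inequality showing that discs are the worst clusters. Our estimates move one particle at a time, an idea used for Coulomb gases by Ameur \cite{Am}, Ameur and Romero \cite{AmR}, and Thoma \cite{Th}.

Section~\ref{sec:not} fixes the notation and recalls the classical results that we use. Section~\ref{sec:pert} studies a class of perturbed gases, and contains the result on stratified proposals (Theorem~\ref{thm:strat}). Section~\ref{sec:rej} proves the lower bound (Theorem~\ref{thm:lower}), the matching upper bounds (Theorems~\ref{thm:gas} and~\ref{thm:disc}) and the result on the plane (Theorem~\ref{thm:plane}).

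\section{Notations and general results}\label{sec:not}

We write $A$ for Lebesgue measure divided by $\pi$, and call $|U|=A(U)$ the area of $U$. The open disc $D(z,r)$ thus has area $r^2$. The closed centered disc of radius $R$ is $\B_R$. We let $\Delta=\partial\bar\partial$ be one quarter of the usual Laplacian, in the sense of distributions, so that $\Delta|z|^2=1$ and $(\Delta\log|z|^2)\dA$ is the Dirac mass at $0$.

\subsection{Point processes}

Densities of finite point processes are taken with respect to the sample measure $\sum_n m^{\otimes n}/n!$ of a finite diffuse measure $m$. The Poisson law of intensity $m$ is $\Poi(m)$.

\begin{defin}
A point process $\xi$ is dominated by $\eta$ if they can be coupled so that $\xi\subset\eta$ almost surely.
\end{defin}

By Strassen's theorem, this is equivalent to $\E\varphi(\xi)\le\E\varphi(\eta)$ for all bounded measurable increasing $\varphi$, see \cite{KKO}. Hence domination is transitive, and is preserved by mixtures and by limits in total variation. We use three more facts.
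\begin{enumerate}[(D1)]
\item Split the space into finitely many pieces. If, for each $i$, the conditional law of $\xi$ on the $i$-th piece given the other pieces is a.s.\ dominated by a fixed law $\pi_i$, then $\xi$ is dominated by $\bigotimes_i\pi_i$. This follows by coupling the pieces one after the other \cite{KKO}.
\item A process whose density satisfies $0<j(\xi\cup\{x\})\le Cj(\xi)$ is dominated by $\Poi(Cm)$, see \cite{GK}.
\item On a set of finite positive area, the union of one uniform point and an independent $\Poi(\lambda_0A)$ is dominated by $\Poi(\lambda A)$ conditioned to be non-empty, provided $\lambda\ge2\lambda_0$. Indeed, the ratio of the two probabilities of having $k\ge1$ points is proportional to $(\lambda/\lambda_0)^k/k$, which is nondecreasing.
\end{enumerate}

\subsection{Ginibre processes and Coulomb gases}

The Ginibre process $\mu$ is determinantal, with kernel $e^{z\bar w-(|z|^2+|w|^2)/2}$ with respect to $A$. Its restriction $\mu_R$ to $\B_R$ has $R^2$ points on average. For $\beta>0$, let $\mu_\beta^N$ be the law of $N$ points with joint density proportional to
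\[
\prod_{i<j}|x_i-x_j|^\beta\prod_je^{-\frac\beta2|x_j|^2},
\]
and let $\tilde\mu_\beta^N$ be this law conditioned on all the points lying in $\B:=\B_{\sqrt N}$. The three processes simulated in \cite{DFV} are $\mu_2^N$, $\mu_R$ and $\tilde\mu_2^N$. On $\B_R$, the kernel of $\mu_2^N$ consists of the first $N$ terms of the spectral decomposition of the trace-class kernel of $\mu_R$ \cite[Section 4]{DFV}. By the Bernoulli representation \cite[Theorem 7]{HKPV}, it follows that
\begin{equation}\label{eq:tv}
\mu_2^N\longrightarrow\mu\quad\text{in total variation on every compact set.}
\end{equation}

Let $Q(z)=|z|^2$ on $\B$ and $Q(z)=N+N\log(|z|^2/N)$ elsewhere, and set $V=\frac12(|z|^2+Q)$. Then
\begin{equation}\label{eq:QV}
\Delta Q=1_\B,\qquad \tfrac12\le\Delta V\le1,\qquad V-Q=|z|^2-V\ge\tfrac12\operatorname{dist}(z,\B)^2.
\end{equation}
We take as reference measure $m=e^{-\frac\beta2(|z|^2-V)}A$ for $\mu_\beta^N$, and $m=1_\B A$ for $\tilde\mu_\beta^N$. In both cases $m\le A$, $m=A$ on $\B$, $m(\C\setminus\B)=O(\sqrt N)$, and the density of the gas is proportional to $\prod|x_i-x_j|^\beta\prod e^{-\frac\beta2V(x_j)}$. We treat the two cases together.

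From now on, $\beta>0$ and $\eps\in(0,\frac1{10}]$ are fixed. Constants $C,C_1,\dots$ depend only on $\beta$ and $\eps$, and $N$ is assumed larger than such a constant.

\subsection{Potential theory}

We denote by $\bar\varphi(z)$ the mean of a real function $\varphi$ over $D(z,1)$. Then
\begin{equation}\label{eq:mean}
\bar\varphi-\varphi=k*\Delta\varphi,\qquad k(w)=(|w|^2-1-\log|w|^2)1_{|w|<1}\ge0,\qquad\int k\dA=\tfrac12 .
\end{equation}
For every constant $\gamma>0$ and every $x\in\B$, there is a continuous function $\zeta$ with
\begin{equation}\label{eq:barrier}
0\le\Delta\zeta\le\tfrac\eps2 1_\B,\qquad\big|\zeta(w)-2\gamma\log(1+|w-x|)\big|\le C\quad(w\in\C).
\end{equation}
Indeed, let $T^2=2\gamma/\eps$, choose a disc of radius $T$ in $\B$ whose closure contains $x$, and let $\zeta(w)$ be the mean of $\gamma\log|w-\cdot|^2$ over this disc.

For $\varphi\in C^1_c(\C)$ with bounded Laplacian, we set
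\[
\cE(\varphi)=\int\varphi\,(1+\tfrac12\Delta\varphi)\dA=\int\big(\varphi-\tfrac18|\nabla\varphi|^2\big)\dA .
\]
The next proposition provides an external potential which empties a given set.

\begin{prop}\label{prop:bal}
For every bounded Borel set $U$, there is a nonnegative $g_U\in C^1_c(\C)$, supported within distance $\sqrt{2\eps|U|}$ of $U$, such that $\Delta g_U=-(1+\eps)$ a.e.\ on $U$, $0\le\Delta g_U\le1/\eps$ a.e.\ off $U$, and
\[
\|\Delta g_U\|_1\le3|U|,\qquad\|g_U\|_\infty\le2|U|,\qquad\cE(g_U)\le\tfrac14(1+2\eps)^2|U|^2 .
\]
\end{prop}

\begin{proof}
We use partial balayage \cite{GS}: if $\sigma\ge0$ is bounded with compact support and $b>0$, there is a nonnegative $g\in C_c^1(\C)$ such that $\sigma+\Delta g\le b$ and $\Delta g=(b-\sigma)1_\Omega$, where $\Omega=\{g>0\}$. Take $b=1/\eps$ and $\sigma=(b+1+\eps)1_U$. Then $|U\setminus\Omega|=0$, and $\int\Delta g\dA=0$ gives $|\Omega|=(1+\eps+\eps^2)|U|$ and $\|\Delta g\|_1=2(1+\eps)|U|$.

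Let $\tau\in H_0^1(\Omega)$ solve $-\Delta\tau=1$. Comparison with the disc of the same area \cite{Ta} gives $\tau\le|\Omega|$ and Saint-Venant's inequality $\int\tau\dA\le|\Omega|^2/2$. By the maximum principle, $g\le(1+\eps)\tau\le2|U|$. As $\tau$ maximizes $\cE$ over $H_0^1(\Omega)$, we have $\cE(g)\le\frac12\int\tau\dA\le|\Omega|^2/4$.

Finally, let $z\in\Omega$ and suppose that $D(z,r)$ misses $U$. The function $g-b|\cdot-z|^2$ is harmonic in $\Omega\cap D(z,r)$, positive at $z$ and nonpositive on $\partial\Omega$. It is therefore positive somewhere on $\partial D(z,r)$, so that $br^2<2|U|$.
\end{proof}

\section{Simulation of perturbed gases}\label{sec:pert}

We tile the plane by half-open squares of side $s\le1/4$, called cells, of area $a=s^2/\pi$. The value of $s$ depends only on $\eps$ and is fixed in the proof of Proposition~\ref{prop:samp}. A set of cells is identified with its union. The conditional laws met in Section~\ref{sec:rej} will have the following form.

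\begin{hyp}\label{hyp}
The process $\xi=\{x_1,\dots,x_N\}$ has a density $p$ proportional to
\[
W(\xi)\prod_{i<j}|x_i-x_j|^\beta\prod_je^{-\frac\beta2(V+g)(x_j)}1_{x_j\notin H_0},
\]
where:
\begin{enumerate}[i)]
\item $g\ge0$ is $C^1$, is supported in $\B_{\sqrt N-10}$, and $-(1+\eps)\le\Delta g\le1/\eps$;
\item $H_0\subset H$ are sets of cells, and $\Delta g=-(1+\eps)$ a.e.\ on $H$;
\item $W>0$ changes by a factor at most $2$ when one point of $\xi$ is moved.
\end{enumerate}
The cells contained in $\B\setminus H$ are called free.
\end{hyp}

The gas itself corresponds to $g=0$, $H=\emptyset$ and $W=1$.

\subsection{Simulation from stratified proposals}

Let $\omega(z)=(1+|z|)^{-3}$, so that $\omega(z)\omega(w)\le\omega(z+w)$. We start with a localized sampling inequality, of a kind that is familiar in Fock spaces \cite{Se}.

\begin{prop}\label{prop:samp}
Let $g$ and $H$ be as in Hypothesis~\ref{hyp}, let $f$ be a polynomial of degree at most $N$, and set $\Phi=|f|^\beta e^{-\frac\beta2(V+g)}$. Let $Z$ consist of one point in each free cell, with at most one cell omitted. Then
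\[
\Phi(y)\le C\sum_{w\in Z}\omega(w-y)\Phi(w),\qquad y\in\C .
\]
\end{prop}

\begin{proof}
Assume $f\neq0$. Let $x$ be the point of $\B$ nearest to $y$, and let $\zeta$ be given by \eqref{eq:barrier} with $\gamma=3/\beta$. Set $\psi=Q+\bar g+\zeta$ and $v=\log|f|^2-\psi$. The function $v$ is subharmonic outside $\B$ and tends to $-\infty$ at infinity, so it attains its maximum at some $z^*\in\B$. We normalize $f$ so that $v(z^*)=0$.

We claim that the free cells contained in $D(z^*,3)$ have total area at least $\eps^2/4$. If $|z^*|>\sqrt N-5$, this is clear, since $D(z^*,3)\cap\B$ misses $H$ and contains a disc of radius $3/2$. Otherwise, note that $\Delta\bar g$ is continuous and that $v$ cannot be strictly subharmonic near a maximum. Therefore
\[
-1-\tfrac\eps2\le\Delta\bar g(z^*)\le-(1+\eps)+(1+\eps+\eps^{-1})\,|D(z^*,1)\setminus H|,
\]
which proves the claim.

Let $\psi_0$ be the logarithmic potential with $\Delta\psi_0=1_{D(z^*,5)}\Delta\psi$. Since $|\Delta\psi|\le2/\eps$, it is bounded on $D(z^*,5)$ in terms of $\eps$ alone. As $\psi-\psi_0$ is harmonic on this disc, $e^{v+\psi_0}=|G|^2$ there for some holomorphic $G$. We have $|G|\le C_1$ and $|G(z^*)|\ge1/C_1$, with $C_1$ depending only on $\eps$. By subharmonicity,
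\[
\int_{D(z^*,3)}\log(C_1/|G|)\dA\le18\log C_1 .
\]
If $a\le\eps^2/8$, the cells in $D(z^*,3)$ that meet $Z$ have total area at least $\eps^2/8$. One of them thus contains a point where $|G|\ge c_1$, with $c_1>0$ depending only on $\eps$. By Cauchy's estimate, $|G'|\le C_1$ on $D(z^*,3)$. We now fix $s$ so that $a\le\eps^2/8$ and $4sC_1\le c_1$. Then $|G|\ge c_1/2$ on the whole cell, and hence $v(w)\ge-C\ge v(y)-C$ for some $w\in Z$.

By \eqref{eq:mean}, $|\bar g-g|\le1/\eps$. Together with \eqref{eq:barrier}, this gives
\[
e^{\frac\beta2(V-Q)(y)}\,\omega(y-x)\,\Phi(y)\le C\,\omega(w-x)\Phi(w)\le C\,\frac{\omega(w-y)}{\omega(y-x)}\,\Phi(w).
\]
We conclude by \eqref{eq:QV}, which yields $e^{-\frac\beta2(V-Q)(y)}\le C\omega(y-x)^2$.
\end{proof}

To prove domination, we hide $\xi$ in a larger configuration whose conditional laws are tame. For determinantal processes, superpositions with independent points appear in volume sampling \cite{DWH}. Here the superposition is forced to meet every free cell.

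\begin{prop}\label{prop:dom}
There is a constant $\lambda_0=\lambda_0(\beta,\eps)$ such that every $\xi$ satisfying Hypothesis~\ref{hyp} is dominated by the union of one uniform point in each free cell and of a Poisson process of intensity $\lambda_0m$ on $\C\setminus H_0$, all independent.
\end{prop}

\begin{proof}
Given $\xi$, draw a Poisson process of intensity $m$ on $\C\setminus H_0$, conditioned to meet every free cell that $\xi$ misses. Let $\eta$ be its union with $\xi$. It suffices to dominate $\eta$. Let $\kappa=1-e^{-a}$, and let $n(\xi)$ be the number of free cells met by $\xi$. The density of $\eta$ is proportional to $F(\eta)$ times the indicator that $\eta$ meets every free cell, where
\[
F(\eta)=\sum_{\xi\subset\eta,\ \#\xi=N}\hat p(\xi),\qquad\hat p(\xi)=p(\xi)\kappa^{n(\xi)} .
\]

Suppose that a configuration $\eta$ misses at most one free cell, and let $Z\subset\eta$ contain one point of each free cell that it meets. Let $x\notin\eta$, and let $\chi\subset\eta$ have $N-1$ points. Proposition~\ref{prop:samp}, applied to $f=\prod_{z\in\chi}(\cdot-z)$, gives
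\[
\hat p(\chi\cup\{x\})\le C\sum_{w\in Z\setminus\chi}\omega(w-x)\,\hat p(\chi\cup\{w\}),
\]
because moving $x$ to $w$ changes $W\kappa^n$ by a factor at most $2/\kappa$. For fixed $w$, the sets $\chi\cup\{w\}$ are distinct subsets of $\eta$. Summing over $\chi$ and using $\sum_{w\in Z}\omega(w-x)\le C$, we obtain
\begin{equation}\label{eq:F}
F(\eta)\le F(\eta\cup\{x\})\le C_2F(\eta).
\end{equation}

We apply (D1) to the free cells and to the complement of their union. On this complement, \eqref{eq:F} and (D2) show that the conditional law of $\eta$ is dominated by a Poisson process of intensity $C_2m$ off $H_0$.

Let $\pi$ be the conditional law of $\eta$ on a free cell. By \eqref{eq:F}, its density is proportional to $\varphi(\chi)1_{\chi\ne\emptyset}$, where $1\le\varphi(\chi)\le C_2^{\#\chi}$. The normalizing constant lies in $[a,e^{C_2a}]$. Let $\upsilon$ be the law of one uniform point of the cell, let $P=\Poi(C_2A)$ on the cell, and let $\alpha=ae^{-C_2a}<1/2$. Then
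\[
\alpha\upsilon\le\pi\le\alpha^{-1}P,
\]
so $\pi'=(\pi-\alpha\upsilon)/(1-\alpha)$ is a probability measure with $\pi'\le2\alpha^{-1}P$. Choose an integer $J$ such that $t:=1-\alpha^{1/J}\le\alpha/2$. Draw $J$ independent samples of $P$, and accept each with probability $t\,\mathrm d\pi'/\mathrm dP\le1$. Return the first accepted sample, or a uniform point if there is none. The latter case has probability $(1-t)^J=\alpha$, so the result has law $\pi$. It is contained in the union of a uniform point and of a $\Poi(JC_2A)$ process, and we can take $\lambda_0=JC_2$.
\end{proof}

Taking $\eps=1/10$ and no perturbation, and using \eqref{eq:tv}, we obtain a first result.

\begin{thm}\label{thm:strat}
For every $\beta>0$ there are $s,\lambda_0>0$ such that, for all large $N$, $\mu_\beta^N$ and $\tilde\mu_\beta^N$ are dominated by the union of one uniform point in each cell contained in $\B$ and of a $\Poi(\lambda_0m)$ process, all independent. This union has $O(N)$ points on average. Likewise, on any finite union of cells, $\mu$ is dominated by one uniform point per cell together with $\Poi(\lambda_0A)$.
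\end{thm}

\subsection{Linear statistics}

We next show that a perturbed gas has, on average, the density $1+\Delta g$ predicted by electrostatics. Much finer local laws are known for the usual gas \cite{AS}, but we need to allow for $W$ and $H_0$.

\begin{prop}\label{prop:lin}
Assume Hypothesis~\ref{hyp}. Let $\varphi\in C^1_c(\C)$ have a bounded Laplacian, and a support of diameter $d$ contained in $\B_{\sqrt N-10}$. Then
\[
\Big|\E\sum_j\varphi(x_j)-\int\varphi\,(1+\Delta g)\dA\Big|\le\|\Delta\varphi\|_1\big(C\log(2+d)+\eps\|g\|_\infty\big).
\]
\end{prop}

\begin{proof}
Let $u=\sum_i\log|\cdot-x_i|^2-V-g$ and $u_j=u-\log|\cdot-x_j|^2$. The main step is to prove that
\begin{equation}\label{eq:osc}
\E\bar u(y)-\E\bar u(z)\le C\log(2+|y-z|)+2\eps\|g\|_\infty,\qquad y,z\in\B_{\sqrt N-1}.
\end{equation}
Fix $y$ and $z$, and write $\ell(w)=\log(2+|w-z|)$.

We first show that $u$ is almost maximal near every particle. Set
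\[
S_j=\sup_{w\in\C}\ \omega(w-z)\,e^{\frac\beta2(u_j(w)-u_j(x_j))}.
\]
Apply Proposition~\ref{prop:samp} to $\Phi=e^{\frac\beta2u_j}$, and average over a uniform choice of the points of $Z$. If $\mathcal F$ is the union of the free cells, we get
\[
S_j\le C\int_{\mathcal F}\omega(w-z)\,\frac{p(\xi\cup\{w\}\setminus\{x_j\})}{p(\xi)}\dA(w).
\]
By Proposition~\ref{prop:dom}, the intensity of $\xi$ is at most $(a^{-1}+\lambda_0)A$. Exchanging the roles of $x_j$ and $w$ therefore gives
\[
\E\sum_j\omega(x_j-z)S_j\le C\int\omega(x-z)\,m(\mathrm dx)\ \E\sum_j\omega(x_j-z)\le C .
\]
Hence $\Xi=\log(1+\sum_j\omega(x_j-z)S_j)$ satisfies $\E\Xi\le C$, and
\begin{equation}\label{eq:upper}
u_j(w)\le u_j(x_j)+C\big(\Xi+\ell(x_j)+\ell(w)\big)\qquad\text{for all $j$ and $w$.}
\end{equation}
On $D(x_j,2)$, the function $u_j-u_j(x_j)$ is thus at most $C(\Xi+\ell(x_j))$. Its mean over this disc is at least $-C$, since $\Delta u_j\ge-2/\eps$. So its $L^1$ norm on the disc is at most $C(\Xi+\ell(x_j))$. It follows that $\bar u(z^*)\ge u_j(x_j)-C(\Xi+\ell(x_j))$ whenever $|z^*-x_j|\le1$. On the other hand, \eqref{eq:upper} gives $\bar u(y)\le u_j(x_j)+C(\Xi+\ell(x_j)+\ell(y))$. Consequently,
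\begin{equation}\label{eq:near}
\bar u(y)\le\bar u(z^*)+C_3\big(\Xi+\ell(z^*)+\ell(y)\big)\qquad\text{if }\operatorname{dist}(z^*,\xi)\le1 .
\end{equation}

We now use the minimum principle to go from the particles to $z$. Let $\zeta$ be given by \eqref{eq:barrier} with $x=z$ and $2\gamma=C_3$, and set
\[
v=\sum_i\log|\cdot-x_i|^2-Q-(1-2\eps)g+\zeta=u+(V-Q)+2\eps g+\zeta .
\]
Off $\xi$, we have $\Delta v\le\big(-1+(1-2\eps)(1+\eps)+\eps/2\big)1_\B\le0$. Thus $\bar v$ is continuous, is superharmonic at distance more than $1$ from $\xi$, and tends to $+\infty$ at infinity. It attains its minimum at a point $z^*$ with $\operatorname{dist}(z^*,\xi)\le1$. Since $V\ge Q$, with equality on $\B$, and $g\ge0$, the inequality $\bar v(z^*)\le\bar v(z)$ yields
\[
\bar u(z^*)+C_3\ell(z^*)\le\bar u(z)+2\eps\|g\|_\infty+C .
\]
Together with \eqref{eq:near}, this proves \eqref{eq:osc}.

To conclude, integrate by parts:
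\[
\sum_j\bar\varphi(x_j)-\int\bar\varphi\,(1+\Delta g)\dA=\int\bar u\,\Delta\varphi\dA .
\]
As $\int\Delta\varphi\dA=0$, the mean of the right-hand side is bounded in absolute value by $\frac12\|\Delta\varphi\|_1$ times the oscillation of $\E\bar u$ on $\supp\varphi$, which \eqref{eq:osc} controls. Replacing $\bar\varphi$ by $\varphi$ on the left changes the mean by at most $C\|\bar\varphi-\varphi\|_1\le C\|\Delta\varphi\|_1$, by \eqref{eq:mean} and the bound on the intensity.
\end{proof}

\subsection{Hole probabilities}

Assume Hypothesis~\ref{hyp}. Let $U$ be such that $\supp g_U$ has diameter $d$, lies in $\B_{\sqrt N-10}$ and is disjoint from $\supp g$. For $0\le t\le1$, the law of $\xi$ tilted by $e^{-\frac\beta2t\sum g_U(x_j)}$ satisfies Hypothesis~\ref{hyp} with $g+tg_U$ in place of $g$. The mean of $\sum g_U(x_j)$ under this law is the derivative in $t$ of $-\frac2\beta\log\E e^{-\frac\beta2t\sum g_U(x_j)}$. Integrating Proposition~\ref{prop:lin} over $t$, we find
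\begin{equation}\label{eq:tilt}
\Big|\frac2\beta\log\E\,e^{-\frac\beta2\sum_jg_U(x_j)}+\cE(g_U)\Big|\le3|U|\big(C\log(2+d)+\eps\|g+g_U\|_\infty\big).
\end{equation}
We use this estimate in both directions. The first gives the bound predicted in \cite{JLM}, uniformly in $N$.

\begin{prop}\label{prop:hole}
For all $\beta,\delta>0$ there is $r_0$ such that, under $\mu_\beta^N$ or $\tilde\mu_\beta^N$,
\[
\PP\big(\xi\cap D(z,r)=\emptyset\big)\le e^{-(1-\delta)\beta r^4/8}
\]
whenever $r\ge r_0$ and $D(z,r)\subset\B_{\sqrt N-10}$. With $\beta=2$, the bound also holds under $\mu$, for all $z$.
\end{prop}

\begin{proof}
Let $U=D(z,\rho)$ with $\rho=r/(1+\sqrt{2\eps})$. Then $g_U$ vanishes outside $D(z,r)$, so the probability is at most $\E e^{-\frac\beta2\sum g_U(x_j)}$. By the maximum principle, $g_U\ge(1+\eps)(\rho^2-|\cdot-z|^2)$ on $U$, whence
\[
\cE(g_U)\ge\frac{1-\eps}2\int_Ug_U\dA\ge\frac{1-\eps^2}4\rho^4 .
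\]
With $g=0$, the error in \eqref{eq:tilt} is at most $6\eps r^4+Cr^2\log(2+r)$. We choose $\eps$ small and then $r_0$ large, which also makes $N$ large. The last statement follows from \eqref{eq:tv}.
\end{proof}

In the other direction, we need holes of every shape. Define
\[
h_U(\xi)=e^{-\frac\beta2\sum_jg_U(x_j)}\,1_{\xi\cap U=\emptyset}.
\]

\begin{prop}\label{prop:cost}
Assume Hypothesis~\ref{hyp} with $\|g\|_\infty\le2L$. Let $U$ be a set of cells with $|U|\le L$, such that $\supp g_U$ has diameter at most $L^2$, lies in $\B_{\sqrt N-10}$ and is disjoint from $\supp g$. If $L$ is larger than a constant, then
\[
\E\,h_U(\xi)\ge\exp\big(-\tfrac\beta8(1+29\eps)L|U|\big).
\]
\end{prop}

\begin{proof}
The law tilted by $e^{-\frac\beta2\sum g_U(x_j)}$ satisfies Hypothesis~\ref{hyp} with $g+g_U$ and $H\cup U$ in place of $g$ and $H$. No cell of $U$ is then free. By Proposition~\ref{prop:dom}, $U$ is empty with probability at least $e^{-\lambda_0|U|}$ under this law. With \eqref{eq:tilt} and Proposition~\ref{prop:bal}, we get
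\[
-\log\E\,h_U(\xi)\le|U|\Big(\tfrac\beta8\big((1+2\eps)^2+24\eps\big)L+C\log L\Big),
\]
and $(1+2\eps)^2+24\eps<1+29\eps$.
\end{proof}

\section{Simulation of the Ginibre point process by rejection}\label{sec:rej}

\subsection{Definition and lower bound}

\begin{defin}
A rejection method for a law $\nu$ reads i.i.d.\ proposals $Y_1,Y_2,\dots$ of some law $q$ on $\C$, and may use independent auxiliary randomness. It stops after $M$ proposals and returns a subset of $\{Y_1,\dots,Y_M\}$ whose law is exactly $\nu$. We denote by $\cM(\nu)$ the infimum of $\E M$ over all $q$ and all methods.
\end{defin}

This includes the two rejection-based methods of \cite{DFV}, whatever envelope is used. It also allows a method to postpone its decisions. In $\mu_{\sqrt N}$ below, $N$ need not be an integer.

\begin{thm}\label{thm:lower}
Let $\nu_N$ be $\mu_\beta^N$ or $\tilde\mu_\beta^N$, or else $\mu_{\sqrt N}$ with $\beta=2$. Let $0<c<\sqrt{\beta/8}$ and $n=\lfloor cN\sqrt{\log N}\rfloor$. As $N\to\infty$,
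\[
\PP\big(\xi\subset\{Y_1,\dots,Y_n\}\big)\longrightarrow0,
\]
uniformly over the laws $q$ and over the couplings of $\xi\sim\nu_N$ with the proposals. In particular, $\cM(\nu_N)\ge(\sqrt{\beta/8}-o(1))N\sqrt{\log N}$.
\end{thm}

\begin{proof}
Choose $\delta\in(0,1/2)$ with $\theta:=(1+\delta)^2c\sqrt{8/\beta}<1$, and let $r^2=(1+\delta)\sqrt{8\log N/\beta}$. We have $\int q(D(z,r))\dA(z)=r^2$. By Markov's inequality, for large $N$, the points $z\in\B_{\sqrt N-r-10}$ with $q(D(z,r))\le(1+\delta)r^2/N$ cover an area at least $\delta N/2$. A maximal $2r$-separated set of such points gives $K$ disjoint discs, with $\delta N/(8r^2)\le K\le N$.

Each disc receives no proposal with probability at least
\[
\big(1-(1+\delta)r^2/N\big)^n=N^{-\theta+o(1)} .
\]
These events are pairwise negatively correlated, and the sum of their probabilities tends to infinity. By Chebyshev's inequality, some disc receives no proposal with probability tending to $1$. By Proposition~\ref{prop:hole}, however, $\xi$ meets all the discs, except with probability at most $N^{1-(1-\delta)(1+\delta)^2}\to0$. This proves the first claim. It implies $\PP(M\le n)\to0$ for every rejection method, hence the second claim.
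\end{proof}

\subsection{Empty cells}

An i.i.d.\ sample of the size just found leaves some cells empty, so Theorem~\ref{thm:strat} does not apply to it. We now place these cells inside holes of the gas. Let $L$ be larger than a constant, and set
\begin{equation}\label{eq:lambda}
\lambda=\tfrac\beta8(1+30\eps)L .
\end{equation}
Two cells are linked if their distance is at most $\sqrt L$. The clusters of a set of cells are its connected components for this relation. The set is called sparse if all its clusters have area at most $L$. We write $\#U=|U|/a$ for the number of cells of $U$.

A cell is linked to at most $CL$ others, so it belongs to at most $(CL)^k$ connected sets of $k$ cells. Take $k=\lfloor L/a\rfloor+1$. Under $\Poi(\lambda A)$, a given cell lies in a cluster of empty cells of area larger than $L$ with probability at most
\begin{equation}\label{eq:big}
(CLe^{-\lambda a})^k\le e^{-\lambda L+CL\log L}.
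\end{equation}

\begin{prop}\label{prop:marks}
Let $\cI$ be a set of cells contained in $\B_{\sqrt N-\sqrt L-10}$. Let $\cC$ be a random sparse subset of $\cI$ such that
\begin{equation}\label{eq:peierls}
\PP(\cC=S)\le(2e^{-\lambda a})^{\#U}\,\PP(\cC=S\setminus U)
\end{equation}
for every $S$ and every cluster $U$ of $S$. Given $\cC$, draw independently one uniform point in each cell contained in $\B\setminus\cC$, and a Poisson process of intensity $\lambda_0m$ on $\C\setminus\cC$. The resulting process dominates the gas ($\mu_\beta^N$ or $\tilde\mu_\beta^N$, according to $m$).
\end{prop}

\begin{proof}
List the connected subsets of $\cI$ of area at most $L$ as $U_1,\dots,U_K$. For large $L$, each $\supp g_{U_i}$ has diameter at most $L^2$, and it lies within distance $\sqrt{2\eps L}<\sqrt L/2$ of $U_i$.

Let $B_i$ be the indicator that $U_i$ is a cluster of $\cC$, and let $q_i(B_1,\dots,B_{i-1})$ be its conditional mean given the previous indicators. Deleting a cluster does not change the other clusters, so \eqref{eq:peierls} gives $q_i\le(2e^{-\lambda a})^{\#U_i}$. Moreover, $q_i=0$ if $U_i$ is within distance $\sqrt L$ of some $U_j$ with $j<i$ and $B_j=1$.

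We build a copy $(I_i)$ of $(B_i)$ from the gas. Draw $\xi$, and then, successively, set $I_i=1$ with probability $\theta_ih_{U_i}(\xi)$ and $I_i=0$ otherwise, where
\[
\theta_i=\frac{q_i(I_1,\dots,I_{i-1})}{\E[h_{U_i}(\xi)\mid I_1,\dots,I_{i-1}]},
\]
with $\theta_i=0$ if $q_i=0$. As long as the $\theta_i$ are at most $1$, this is well defined and $I_i$ has the required conditional law. We show by induction that
\[
\theta_i\le\tau^{\#U_i},\qquad\text{where }\tau=2e^{-\beta\eps La/8}.
\]

Assume this for all $j<i$. Each $\theta_j$ is a function of $I_1,\dots,I_{j-1}$. By Bayes' formula, the law of $\xi$ given $I_1,\dots,I_{i-1}$ is that of the gas reweighted by
\[
W(\xi)\prod_{j<i,\ I_j=1}h_{U_j}(\xi),\qquad W=\prod_{j<i,\ I_j=0}(1-\theta_jh_{U_j}).
\]
Moving one point affects only the factors of $W$ for which $U_j$ is within distance $\sqrt L$ of its old or new position. For large $L$, it therefore changes $\log W$ by at most
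\[
CL\sum_{k\ge1}(CL\tau)^k\le\log2 .
\]
The functions $g_{U_j}$ with $I_j=1$ have disjoint supports, so their sum $g$ is at most $2L$. Hence the conditional law satisfies Hypothesis~\ref{hyp}, where $H_0=H$ is the union of these $U_j$. If $q_i\ne0$, then $\supp g_{U_i}$ is disjoint from $\supp g$. Proposition~\ref{prop:cost} and \eqref{eq:lambda} then give
\[
\theta_i\le(2e^{-\lambda a})^{\#U_i}\,e^{\frac\beta8(1+29\eps)La\,\#U_i}=\tau^{\#U_i},
\]
which completes the induction.

At the end, $\cC'=\bigcup_{I_i=1}U_i$ has the law of $\cC$. Given $(I_i)_{i\le K}$, the process $\xi$ satisfies Hypothesis~\ref{hyp} with $H_0=H=\cC'$, and we apply Proposition~\ref{prop:dom}.
\end{proof}

\subsection{Truncated processes}

\begin{thm}\label{thm:gas}
For every fixed $\beta>0$, as $N\to\infty$,
\[
\cM(\mu_\beta^N)\sim\cM(\tilde\mu_\beta^N)\sim\sqrt{\beta/8}\;N\sqrt{\log N}.
\]
\end{thm}

\begin{proof}
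By Theorem~\ref{thm:lower}, only the upper bound remains. Take $L=\sqrt{8\log N/\beta}$, so that
\[
\lambda=(1+30\eps)\sqrt{\beta\log N/8},\qquad\lambda L=(1+30\eps)\log N .
\]
Let $\cI$ consist of all the cells contained in $\B_{\sqrt N-\sqrt L-10}$. Let $\Lambda$ be the measure equal to $\lambda m$ on $\cI$ and to $(\log N)^2m$ elsewhere. Since $m(\C\setminus\cI)=O(\sqrt{NL})$, we have $\Lambda(\C)\sim\lambda N$.

Let $\Pi\sim\Poi(\Lambda)$, and let $\cC$ be the set of cells contained in $\B$ that $\Pi$ misses. Let $\cG$ be the event that $\cC$ is a sparse subset of $\cI$. By \eqref{eq:big},
\[
\PP(\cG^c)\le\frac Na\Big(e^{-a(\log N)^2}+e^{-\lambda L+CL\log L}\Big)\longrightarrow0 .
\]
Given $\cG$, the probability that $\cC$ equals a sparse set $S\subset\cI$ is proportional to $(e^{\lambda a}-1)^{-\#S}$, so \eqref{eq:peierls} holds. Given $\cC$, the process $\Pi$ is Poisson on $\C\setminus\cC$, conditioned to meet each cell contained in $\B\setminus\cC$. For large $N$, Proposition~\ref{prop:marks} and (D3) thus show that the gas is dominated by the law of $\Pi$ given $\cG$.

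Fix a coupling with $\xi\subset\Pi$, and let $\mathsf T(\Pi,\cdot)$ be the conditional law of $\xi$ given $\Pi$. Algorithm~\ref{algo} is then a rejection method. By Wald's identity, it uses $\Lambda(\C)/\PP(\cG)\sim\lambda N$ proposals on average, and $\eps$ is arbitrary.
\end{proof}

\begin{algorithm}[h]
\caption{Exact simulation from i.i.d.\ proposals}\label{algo}
\begin{algorithmic}
\REPEAT
\STATE {\bf draw} a Poisson variable $n$ of mean $\Lambda(\C)$
\STATE {\bf read} a set $\Pi$ of $n$ new proposals of law $\Lambda/\Lambda(\C)$
\UNTIL{$\Pi\in\cG$}
\RETURN a subset of $\Pi$ drawn from $\mathsf T(\Pi,\cdot)$
\end{algorithmic}
\end{algorithm}

\begin{rem}
The law $\Lambda/\Lambda(\C)$ is within $N^{-1/2+o(1)}$ of the uniform law on $\B$ in total variation. The extra mass near the edge spares us the study of holes that touch the boundary. We have not proved the upper bound for $\tilde\mu_\beta^N$ with exactly uniform proposals.
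\end{rem}

\subsection{Ginibre point process on a disc}

For the Ginibre process itself there is no edge effect, and uniform proposals are asymptotically optimal.

\begin{thm}\label{thm:disc}
As $N=R^2\to\infty$, we have $\cM(\mu_R)\sim\frac12N\sqrt{\log N}$. The same holds if the proposals are required to be uniform on $\B_R$.
\end{thm}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. Take $\beta=2$ and $L=2\sqrt{\log N}$, and let $\cI$ be the set of cells that meet $\B_R$. Let $\Pi$ be Poisson of intensity $\lambda A$ on $\cI$, and let $\cG$ be the event that its empty cells form a sparse set. As before, $\PP(\cG)\to1$, and \eqref{eq:peierls} holds given $\cG$.

The constants in Proposition~\ref{prop:marks} do not depend on the number of particles, so we may apply it to $\mu_2^n$ for all large $n$. With (D3), it shows that the restriction of $\mu_2^n$ to $\cI$ is dominated by the law of $\Pi$ given $\cG$. By \eqref{eq:tv}, so is the restriction of $\mu$. We run Algorithm~\ref{algo}, taking $\Pi\cap\B_R$ from the uniform proposals and $\Pi\setminus\B_R$ from the auxiliary randomness, and we keep the selected points that lie in $\B_R$. This uses $\lambda N/\PP(\cG)\sim\frac12(1+30\eps)N\sqrt{\log N}$ proposals on average.
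\end{proof}

\subsection{Ginibre point process on the plane}

We finally keep the number $\lambda$ of proposals per point fixed, and ask how many points must be lost. For comparison, the algorithm of \cite{HKPV}, with the normalized intensity as proposal law and envelope, lacks a mean fraction $(1-1/N)^{\lambda N}\approx e^{-\lambda}$ of its points after $\lambda N$ proposals. Let $\mathfrak d(\lambda)$ be the infimum of the intensity of $\xi\setminus\Pi$ with respect to $A$, over all translation-invariant couplings of $\xi\sim\mu$ and $\Pi\sim\Poi(\lambda A)$.

\begin{thm}\label{thm:plane}
As $\lambda\to\infty$, we have $\mathfrak d(\lambda)=e^{-(4+o(1))\lambda^2}$.
\end{thm}

\begin{proof}
If $\Pi$ misses $D(0,r)$ and $\xi$ does not, this disc contains a point of $\xi\setminus\Pi$. Fix $\delta>0$ and take $r^2=4(1+\delta)\lambda$. By Proposition~\ref{prop:hole},
\[
r^2\,\mathfrak d(\lambda)\ge e^{-\lambda r^2}-e^{-(1-o(1))r^4/4}\sim e^{-4(1+\delta)\lambda^2},
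\]
which gives the lower bound.

Conversely, let $\beta=2$ and $L=4\lambda/(1+30\eps)$, and let $\cI$ be a large square made of cells. Among the cells of $\cI$ missed by $\Pi$, let $\cC$ be the union of the clusters of area at most $L$. Removing such a cluster $U$ from the set of empty cells is an injective operation, which multiplies the probability of this set by $(e^{\lambda a}-1)^{\#U}$. Hence \eqref{eq:peierls} holds.

In each empty cell of $\cI\setminus\cC$, draw an independent $\Poi(\lambda A)$ process conditioned to be non-empty, and call $\chi$ the set of added points. Given $\cC$, the process $\Pi\cup\chi$ consists of independent non-empty Poisson samples in the cells of $\cI\setminus\cC$. By Proposition~\ref{prop:marks}, (D3) and \eqref{eq:tv}, there is a coupling with $\xi\subset\Pi\cup\chi$ on $\cI$. By \eqref{eq:big}, the intensity of $\chi$ is at most $(\lambda+a^{-1})e^{-\lambda L+CL\log L}$.

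Now move the origin to a uniform point of $\cI$, and let the square grow. The triples $(\xi,\Pi,\chi)$ have bounded intensities, so they are tight. Any weak limit is translation invariant, has the right first two marginals, satisfies $\xi\le\Pi+\chi$ as measures, and obeys the same bound on the intensity of $\chi$. Therefore
\[
\log\mathfrak d(\lambda)\le-\frac{4\lambda^2}{1+30\eps}+C\lambda\log\lambda ,
\]
and $\eps$ is arbitrary.
\end{proof}

\end{document}
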